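# A Short Proof of a Corrected Sure Screening Theorem for Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Wang and Huang (2022) stated a sure screening theorem for a kernel estimate of mutual information. That theorem is false as printed, so it cannot be proved at full strength. This note disproves it and gives a short, elementary proof of a corrected version. The corrected version uses the integral plug-in estimator with a symmetric unimodal kernel, such as the Gaussian or Epanechnikov kernel. It assumes uniformly bounded joint and marginal densities, second derivatives and exponential moments. The claimed bound $O(p)\exp(-C_1n^{1-2\tau})$ then holds for every $0<\tau<1/2$ with bandwidth of order $n^{-1/4}$, and for $\tau<2/5$ with the original order $n^{-1/5}$. Sure screening by thresholding follows under the original minimum signal condition. Variables may be continuous or categorical, and densities need not be bounded away from zero.

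## 1. Introduction

When predictors far outnumber observations, it is common to discard those that show little marginal association with the response. Fan and Lv [1] introduced this approach with the Pearson correlation, and Li et al. [2] gave a model-free version with distance correlation. Zhou et al. [3] proposed mutual information, estimated through kernel densities, and called the procedure MI-SIS. Their Theorem 1 asserts an exponential error bound and the sure screening property.

The closest earlier results concern a single entropy or mutual information. Liu et al. [4] proved exponential concentration for a kernel plug-in estimator on the unit square. Singh and Póczos [5] simplified and extended that argument. Their proof uses McDiarmid's inequality on the unit cube and needs a Lipschitz integrand, which for entropy amounts to densities bounded away from zero. It therefore does not cover Gaussian data. Han et al. [6] dispensed with the lower bound and obtained mean squared error rates, which do not suffice for exponentially many predictors. The undersmoothed bandwidth $n^{-1/4}$ comes from this line of work.

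This note first shows that Theorem 1 of [3] is false. It then proves bounds of the same form after the changes in Table 1.

**Table 1: Changes to the statement in [3].**

| In [3] | Here | Reason |
|---|---|---|
| Unweighted sum over sample points | Integral plug-in estimator | Example 1 |
| No uniform smoothness of joint densities | Condition (A1) | Example 2 |
| Bandwidth of order $n^{-1/5}$ for all $\tau<1/2$ | Smaller bandwidth when $\tau\ge2/5$ | Example 3, for $\tau>2/5$ |
| Top $d$ predictors, $d$ unrestricted | Threshold rule, or $d$ large enough | Example 4 |
| Tail condition listed but not cited in the theorem | Weaker tail condition assumed | Example 5 |

The proof splits the error of an entropy into a bias, an average of independent variables and a relative entropy. The last term is bounded by viewing the kernel estimate as an average of histograms. All four combinations of continuous and categorical variables are handled at once. No U-statistics, uniform convergence of density estimates, empirical process theory or truncation is needed.

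The ingredients have known sources. The random grid of Lemma A.1 is the layered quantizer [7, 8], a relative of averaged shifted histograms [9]. Lemma A.2 adapts the method of types [10] to a countable alphabet; see [11] for sharper finite-alphabet bounds. Goldfeld et al. [12] studied smoothed relative entropy in connection with entropy estimation, and Zhao [13] used a discrete analogue of the moment bound in Step 2. The contribution here is their combination.

Section 2 states the corrected theorem, Section 3 gives the counterexamples, and Section 4 discusses the scope. The theorem is proved in Appendix A.

## 2. Screening by Mutual Information

### 2.1. Mutual Information and Its Estimation

We observe $n$ independent copies of $(X_1,\dots,X_p,Y)$, whose law may depend on $n$. Each variable is continuous or categorical, with categories coded by integers. Densities and integrals refer to Lebesgue measure in continuous coordinates and counting measure in categorical ones. Write $|z|$ for the $\ell_1$ norm, and put

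$$
H(f)=-\int f\log f,\qquad \mathrm{KL}(f\|g)=\int f\log\frac fg .
$$

The mutual information of $X_k$ and $Y$ is

$$
w_k=H(f_{X_k})+H(f_Y)-H(f_{X_k,Y}). \tag{1}
$$

Given a kernel $K$ and a bandwidth $h$, let $K_h(u)=K(u/h)/h$ in a continuous coordinate and $K_h(u)=\mathbf 1\{u=0\}$ in a categorical one. For a pair, take the product. For $Z=X_k$, $Y$ or $(X_k,Y)$, define $\widehat f_Z(z)=n^{-1}\sum_iK_h(z-Z_i)$. The integral plug-in estimator is

$$
\widehat w_k=\int \widehat f_{X_k,Y}\log\frac{\widehat f_{X_k,Y}}{\widehat f_{X_k}\widehat f_Y}
=H(\widehat f_{X_k})+H(\widehat f_Y)-H(\widehat f_{X_k,Y}). \tag{2}
$$

For two categorical variables, this is exactly the statistic of [3]. For two continuous variables, [3] uses instead

$$
\widetilde w_k=\sum_{i=1}^n\sum_{j=1}^n\widehat f_{X_k,Y}(X_{ik},Y_j)\log\frac{\widehat f_{X_k,Y}(X_{ik},Y_j)}{\widehat f_{X_k}(X_{ik})\widehat f_Y(Y_j)}. \tag{3}
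$$

### 2.2. The Screening Procedure and Its Guarantee

Let $D$ index the predictors on which the conditional law of $Y$ depends, and let $s_n=|D|$. For $c>0$ and $0<\tau<1/2$, put

$$
\widehat D=\{k:\widehat w_k\ge cn^{-\tau}\}.
$$

Let $\widehat D^*$ index the $d$ largest estimates, with ties broken arbitrarily.

The conditions listed in [3] can be summarized as follows.

- **(C1)** The predictors have twice differentiable densities, and the bandwidth is a constant multiple of $n^{-1/5}$.
- **(C2)** For some $0<\kappa<2$, almost surely,
$$\sup_k\sum_i\log\frac{f_{X_k,Y}(X_{ik},Y_i)}{f_{X_k}(X_{ik})f_Y(Y_i)}=O(n^\kappa).$$
- **(C3)** $\min_{k\in D}w_k\ge2cn^{-\tau}$.
- **(C4)** $Ee^{\mu_0X_k^2}$ and $Ee^{\mu_0Y^2}$ are uniformly bounded for some $\mu_0>0$.

Under (C1) and (C2), Theorem 1 of [3] claims (4) below for the statistic (3). It also claims (5) with $\widehat D^*$ in place of $\widehat D$.

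We use the following conditions, with $M$ and $\mu>0$ independent of $n$ and $k$.

- **(A1)** The densities of $X_k$, $Y$ and $(X_k,Y)$ are twice continuously differentiable in their continuous coordinates. The densities and their second-order partial derivatives are bounded in absolute value by $M$.
- **(A2)** $Ee^{\mu(|X_k|+|Y|)}\le M$.
- **(A3)** $K$ is a bounded, even probability density, nonincreasing on $[0,\infty)$, with $\int K(u)e^{\mu|u|}du<\infty$.

Condition (A2) is weaker than (C4). Both kernels named in [3], Gaussian and Epanechnikov, satisfy (A3). Condition (C2) is not needed.

**Theorem 1 (Corrected Sure Screening Property).** *Assume (A1)–(A3). Let $0<\tau<1/2$, $c>0$ and $h=c_0n^{-\alpha}$, where $c_0>0$ and*

$$
\frac\tau2<\alpha<\frac{1-\tau}2 .
$$

*There are $C_0,C_1>0$, depending only on $M,\mu,K,c,c_0,\alpha,\tau$, such that*

$$
P\Big(\max_{k\le p}|\widehat w_k-w_k|\ge cn^{-\tau}\Big)\le C_0\,p\exp(-C_1n^{1-2\tau}). \tag{4}
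$$

*If (C3) also holds, then*

$$
P(D\subseteq\widehat D)\ge1-C_0\,s_n\exp(-C_1n^{1-2\tau}). \tag{5}
$$

*If, in addition to (C3), $d\ge\#\{k:w_k>cn^{-\tau}\}$, then*

$$
P(D\subseteq\widehat D^*)\ge1-C_0\,p\exp(-C_1n^{1-2\tau}). \tag{6}
$$

The choice $\alpha=1/4$ covers every $0<\tau<1/2$, and $\alpha=1/5$ covers $0<\tau<2/5$. The error probabilities tend to zero when $\log p=o(n^{1-2\tau})$.

## 3. Counterexamples

Fix $c>0$ and $0<\tau<1/2$. Conditions are understood to hold for all large $n$. Recall that a normal pair with correlation $\rho$ has mutual information $-\frac12\log(1-\rho^2)$.

**Example 1 (the printed theorem is false).** Let $p=n$, and let $(X_1,Y)$ be standard bivariate normal with correlation $1/2$. Let the other predictors be independent standard normals, independent of this pair. Then $w_1=\frac12\log\frac43>0$, and (C1)–(C4) hold. In particular, the sum in (C2) is $O(n)$ for $k=1$ by the strong law, and is zero otherwise.

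Now double all variables and bandwidths. The conditions still hold, and $w_1$ is unchanged. In (3), each logarithm is unchanged and its coefficient is divided by $4$. Thus $\widetilde w_1$ becomes $\widetilde w_1/4$.

If the claimed bound held in both models, then $\widetilde w_1\to w_1$ and $\widetilde w_1/4\to w_1$ in probability. This contradicts $w_1>0$. The same argument applies after multiplying (3) by any factor depending only on $n$, such as $n^{-2}$.

**Example 2 (no estimator works uniformly under the printed conditions).** Let $p=1$ and $m=n^2$. Put $X_1=\Phi^{-1}(U)$ and $Y=\Phi^{-1}(V)$, where $\Phi$ is the standard normal distribution function. Under $P_0$, let $(U,V)$ be uniform on the unit square. Under $P_\sigma$, for $\sigma\in\{-1,1\}^m$, give it the density

$$
q_\sigma(u,v)=1+\tfrac12\,\sigma_{\lceil mu\rceil}\sin^3(2\pi mu)\sin(2\pi v).
$$

Every one of these laws has standard normal marginals and a twice continuously differentiable joint density. Also $|\log q_\sigma|\le\log2$. The mutual information is zero under $P_0$, where $D$ is empty. Under $P_\sigma$ it is a constant $w_*>0$ independent of $m$ and $\sigma$, by periodicity and the symmetry $v\mapsto1-v$. Hence (C1)–(C4) hold with common constants.

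Let $\overline P$ be the average over $\sigma$ of the laws of the sample. When the indices $\lceil mU_i\rceil$ are distinct, the average of $\prod_iq_\sigma(U_i,V_i)$ equals $1$. So $\overline P$ and $P_0$ agree on this event, whose probability is at least $1-\binom n2/m\ge1/2$. Every estimator $W$ therefore satisfies

$$
P_0(W\ge w_*/2)+\overline P(W<w_*/2)\ge1/2.
$$

Under at least one of the laws, its error is at least $w_*/2$ with probability at least $1/4$. No estimator can thus satisfy (4) with constants uniform over these laws.

**Example 3 (the original bandwidth fails for $\tau>2/5$).** Use the first model of Example 1, the estimator (2), the Gaussian kernel and $h=c_0n^{-1/5}$. The smoothed joint density is normal with correlation $1/\{2(1+h^2)\}$. Its mutual information is

$$
w_{1,h}=w_1-h^2/3+O(h^4).
$$

Bounds (A.4) and (A.5) of the appendix, with $\theta=1/20$, give $\widehat w_1-w_{1,h}=o_P(n^{-\tau})$. If $\tau>2/5$, then $h^2n^\tau\to\infty$, so the probability in (4) tends to one.

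**Example 4 (the top $d$ rule needs a condition).** Let $p=n$, and let $X_1,X_2,\delta,\delta_3,\dots,\delta_p$ be independent standard normals. Set

$$
Y=X_1+X_2+\delta,\qquad X_k=X_1+X_2+\delta_k\quad(k\ge3).
$$

Conditions (A1), (A2), (C3) and (C4) hold. So does (C2), because its summands are at most $C(1+X_{ik}^2+Y_i^2)$, whose maximum over $i,k\le n$ is almost surely $O(\log n)$.

Here $D=\{1,2\}$, but

$$
w_1=w_2=\tfrac12\log\tfrac32<\tfrac12\log\tfrac95=w_k\qquad(k\ge3).
$$

For any estimator satisfying (4) and any $d\le n-2$, it follows that $P(D\cap\widehat D^*=\varnothing)\to1$. This weakness of marginal screening is familiar; see [14].

**Example 5 (the plug-in estimator needs a tail condition).** Let $X_1$ and $Y$ be independent normals with standard deviation $n^3$. Use the Epanechnikov kernel and $h\le1$. Then (A1) and (A3) hold. With probability $1-O(1/n)$, no two observations lie within $2h$ of each other in either coordinate. On this event, the ratio in (2) equals $n$ wherever $\widehat f_{X_1,Y}>0$. Thus $\widehat w_1=\log n$, although $w_1=0$.

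## 4. Discussion

Theorem 1 retains the exponent claimed in [3], with no logarithmic loss, but it is a corrected statement and not the printed one. The argument in [3] breaks down at its display (A.8). There the difference between (3) and an average of logarithms is asserted to vanish, and it is subsequently omitted from the tail bound.

I know of no earlier proof of (4) under (A1)–(A3). For compactly supported densities bounded away from zero, the argument of [5] is already short, and no simplification of it is claimed.

Condition (A1) excludes densities with jumps, and it need not be the weakest possible repair. The endpoint $\tau=2/5$ for the original bandwidth is not treated here.

## Appendix

### A. Proof of the Theorem

Two lemmas are needed. The first represents kernel smoothing as rounding to a random grid.

**Lemma A.1.** *Under (A3), there is a random map $Q:\mathbb R\to\mathbb R$ whose level sets are intervals of a common random length $\ell$, such that $Q(x)$ has density $K_h(\cdot-x)$ for every $x$, and $E(1/\ell)=\|K\|_\infty/h$.*

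*Proof.* Choose $(S,T)$ uniformly from $\{(s,t):0<t<K_h(s)\}$. The set $\{K_h>t\}$ is an interval centered at zero; call its length $\ell(t)$, and put $\ell=\ell(T)$. Let $Q(x)$ be the unique point of $S+\ell\mathbb Z$ in $[x-\ell/2,x+\ell/2)$.

Given $T$, both $S$ and $Q(x)-x$ are uniform on $(-\ell/2,\ell/2)$. Hence $Q(x)-x$ has the density of $S$, which is $K_h$. Finally, $T$ has density $\ell(t)$ on $(0,\|K\|_\infty/h)$, which gives $E(1/\ell)$. ∎

The second lemma bounds the relative entropy of a histogram.

**Lemma A.2.** *Let $\widehat\pi$ be the empirical law of $n$ independent draws from a law $\pi$ on a countable set. For $0<\theta\le1/2$,*

$$
\log E\exp\Big\{\frac n2\mathrm{KL}(\widehat\pi\|\pi)\Big\}\le\frac2\theta\sum_j(n\pi_j)^\theta .
$$

*Proof.* Discard points with $\pi_j=0$, and put $\phi(a,\lambda)=a\log(a/\lambda)-a+\lambda\ge0$. For each count vector $(m_j)$ with sum $n$,

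$$
P(n\widehat\pi=m)\le e^{-n\mathrm{KL}(m/n\|\pi)}=\prod_je^{-\phi(m_j,n\pi_j)}.
$$

Indeed, the ratio of the left side to the right side is the probability of the same counts under the law $m/n$. Multiplying by $e^{n\mathrm{KL}(m/n\|\pi)/2}$, summing, and dropping the constraint on the total gives

$$
Ee^{n\mathrm{KL}(\widehat\pi\|\pi)/2}\le\prod_j\Big\{1+\sum_{a\ge1}e^{-\phi(a,n\pi_j)/2}\Big\}.
$$

The inequality $\phi(a,\lambda+1)\ge0$ says that $\phi(a,\lambda)\ge a\log(1+1/\lambda)-1$. Summing a geometric series, the factor with $n\pi_j=\lambda$ is at most

$$
1+e^{1/2}\sqrt\lambda\,\big(\sqrt{1+\lambda}+\sqrt\lambda\big)\le(1+2\sqrt\lambda)^2.
$$

Its logarithm is at most $2\lambda^\theta/\theta$, since $\log(1+x)\le x^{2\theta}/(2\theta)$ for $x\ge0$. ∎

*Proof of Theorem 1.* Choose $0<\theta<1/2$ so small that

$$
\alpha(2-4\theta)>\tau,\qquad \theta+2\alpha<1-\tau .
$$

Below, $C$ denotes constants depending only on the quantities listed in the theorem. We may take $n$ large, and hence $h\le1$, since bounded $n$ is covered by enlarging $C_0$.

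Let $Z$ be any of $X_k$, $Y$ and $(X_k,Y)$, with density $f$ and estimate $\widehat f$. Put $g=E\widehat f=K_h*f$. Both $f$ and $g$ are bounded by $M$, and (A2) and (A3) give $\int(f+g)e^{\mu|z|}\le C$. For $0<a<1$, Hölder's inequality gives

$$
\int g^a\le\Big(\int ge^{\mu|z|}\Big)^a\Big(\int e^{-\mu a|z|/(1-a)}\Big)^{1-a}\le C_a, \tag{A.1}
$$

and likewise for $f$. In particular, their entropies are finite. So is that of $\widehat f$, which is also bounded and has an exponential moment.

Define $\xi_i=-\int K_h(z-Z_i)\log g(z)\,dz$, so that $E\xi_i=H(g)$. Since $H(\widehat f)=-\int\widehat f\log g-\mathrm{KL}(\widehat f\|g)$,

$$
H(\widehat f)-H(f)=\underbrace{H(g)-H(f)}_{B}+\underbrace{\frac1n\sum_i(\xi_i-E\xi_i)}_{L}-\underbrace{\mathrm{KL}(\widehat f\|g)}_{R}. \tag{A.2}
$$

*Step 1: the bias.* Taylor's formula and the symmetry of $K$ give $|f-g|\le Ch^2$. The function $t\log t$ is Hölder continuous of order $1-\theta$ on $[0,M]$. By (A.1),

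$$
|B|\le C\int|f-g|^{1-\theta}\le Ch^{2-4\theta}\int(f^\theta+g^\theta)\le Ch^{2-4\theta}. \tag{A.3}
$$

*Step 2: the average.* Jensen's inequality, (A.1) and $g\le M$ give

$$
Ee^{|\xi_i|/2}\le\int_{g>0}g\,e^{|\log g|/2}\le\int(g^{1/2}+g^{3/2})\le C.
$$

Using $e^x\le1+x+x^2e^{|x|}$, we obtain $Ee^{t(\xi_i-E\xi_i)}\le e^{Ct^2}$ for $|t|\le1/4$, where we may take $C\ge2$. Markov's inequality with $t=\pm\varepsilon/(2C)$ yields

$$
P(|L|\ge\varepsilon)\le2e^{-n\varepsilon^2/(4C)}\qquad(0<\varepsilon\le1). \tag{A.4}
$$

*Step 3: the relative entropy.* Apply independent maps from Lemma A.1 to the continuous coordinates, independently of the data. On categorical coordinates use the identity, with $\ell=1$. Call the resulting map $Q$, and write $E_Q$ for expectation over it alone.

Let $\pi^Q$ and $\widehat\pi^Q$ be the images under $Q$ of the true and empirical laws of $Z$. By Lemma A.1, their averages over $Q$ have densities $g$ and $\widehat f$. Joint convexity of relative entropy gives

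$$
R\le E_Q\,\mathrm{KL}(\widehat\pi^Q\|\pi^Q).
$$

By (A2), a cell $A$ of $Q$ has probability at most $Me^{-\mu\,\mathrm{dist}(0,A)}$. Summing a geometric series in each of the at most two coordinates, with cell lengths $\ell_r$, we get

$$
b_Q:=\frac2\theta\sum_j(n\pi^Q_j)^\theta\le Cn^\theta\prod_r(1+1/\ell_r).
$$

Thus $E_Qb_Q\le Cn^\theta h^{-2}$. Jensen's inequality and Lemma A.2 now give

$$
E\exp\Big\{\frac n2R-E_Qb_Q\Big\}\le E_QE\exp\Big\{\frac n2\mathrm{KL}(\widehat\pi^Q\|\pi^Q)-b_Q\Big\}\le1.
$$

By Markov's inequality,

$$
P(R\ge\varepsilon)\le\exp(Cn^\theta h^{-2}-n\varepsilon/2). \tag{A.5}
$$

*Step 4: conclusion.* Take $\varepsilon=cn^{-\tau}/9$. By the choice of $\theta$, for large $n$ we have $|B|<\varepsilon$, and the bound in (A.5) is at most $e^{-n\varepsilon/4}$. Applying (A.2) to the three entropies in (1) and (2) gives

$$
P(|\widehat w_k-w_k|\ge cn^{-\tau})\le9\exp(-C_1n^{1-2\tau}). \tag{A.6}
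$$

A union bound over $k\le p$ proves (4).

Under (C3), an index $k\in D\setminus\widehat D$ has $w_k-\widehat w_k>cn^{-\tau}$. A union bound in (A.6) over $D$ proves (5).

For (6), apply (4) with $c/2$ in place of $c$, adjusting the constants. Outside its exceptional event, every $k\in D$ has $\widehat w_k>\frac32cn^{-\tau}$. Any $j$ with $\widehat w_j\ge\widehat w_k$ then has $w_j>cn^{-\tau}$. There are at most $d$ such indices, so $k\in\widehat D^*$. ∎
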